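# Safe Annealing in Gaussian Policy Gradient: An Exact Two-Thirds Power Law for Bounded Worsening

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian policy must shed its exploration noise to become a deterministic controller. Papini, Battistello and Restelli adapt this noise under a *bounded-worsening* constraint: no update may lower the expected return by more than $c$. Once the gradient is small compared with its error bar, their guarantee lets $\log\sigma$ move by $O(c)$ per episode. We determine how far this can be improved. Fix the policy mean, and consider learners that respect the constraint for a whole run, with probability $1-\delta$, in every bounded-reward environment, including environments that respond to accumulated noise. On every finite-horizon MDP with continuous dynamics, rewards and policy mean, the best long-run decay rate of $\log\sigma$ is

$$(1+o(1))\left(\frac{c^2}{2\Lambda\log(1/\delta)}\right)^{1/3}$$

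as $\delta\to0$ and $c\log(1/\delta)\to0$, provided $\Lambda>0$. Here $\Lambda$ is an explicit weighted sum of the temporal-difference variances of the deterministic controller. If $\Lambda=0$, the rate is $\Theta(\sqrt{c/\log(1/\delta)})$. The matching algorithm reuses past trajectories and is safe with any bounded critic. After an MDP-dependent warm-up, it attains order $c^{2/3}$ without a critic, and the exact constant when given the true value function.

## 1 Introduction

Policy gradient methods explore by adding noise to a controller, and this noise must eventually be removed. Removing it is a policy update like any other, and it can lower performance [4]. When learning takes place on a physical system, the speed of this *annealing* is therefore a safety question.

Safe policy optimization usually asks for monotonic improvement [6, 2], or for performance above a baseline [7, 8]. Papini, Battistello and Restelli [1] also consider a weaker requirement, which allows every update to lose at most $c$. They derive safe step sizes for the policy variance and use them in their SEPG algorithm. In their experiments, only a very large allowance gives a useful learning speed. They attribute this to conservative smoothness constants, and list tighter improvement bounds as future work.

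Later research has sharpened the smoothness constants [3], analyzed annealing schedules [5], and accelerated policy gradients by reusing trajectories [11]. Lower bounds are available for unconstrained policy optimization [9, 10]. None of these results limits the speed of a learner under bounded worsening. To our knowledge, the best available guarantees are still those of [1, 2], which certify each update from the current batch alone.

In this paper, we find the optimal annealing rate for a fixed policy mean, asymptotically as the allowance and the failure probability vanish. We make two contributions.

- We prove a lower bound for every learner that is safe without structural knowledge of the dynamics. It holds on each continuous MDP separately, and its exponent is $2/3$ whenever transition noise affects the return of the deterministic controller.
- We give a safe algorithm that improves the rate from order $c$ to order $c^{2/3}$. With an exact critic, it matches the lower bound including the constant.

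Several tools are borrowed. The lower bound uses a change of measure in the manner of Lai and Robbins [12]. Temporal-difference variances also govern the Cramér–Rao bound for off-policy evaluation [13]. The algorithm combines the balance heuristic [14], testing by betting [15], and fixed-sequence testing [16]. The additional difficulty here is that the speed of the learner determines both the risk it takes and the data available to assess that risk.

Section 2 sets up the problem and Section 3 states the optimal rate. Sections 4 and 5 present the lower bounds and the algorithm. All proofs are in Appendix A.

## 2 Preliminaries

In this section, we define the policies, the safety requirement, and the MDPs on which speed is measured.

### 2.1 Gaussian Policies and Noise Energy

We consider episodic MDPs with state space $\mathcal S\subseteq\mathbb R^d$, scalar actions, horizon $H\ge2$, discount $\gamma\in(0,1]$, and rewards $|\mathcal R(s,a)|\le R_{\max}$. The return of a trajectory is $\mathcal R(\tau)=\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h)$. The policy plays

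$$a_h=\mu(s_h)+\sigma\zeta_h,\qquad \zeta_h\sim\mathcal N(0,1)\text{ independently}.$$

As in the variance updates of [1], the mean $\mu$ is fixed. We write $x=-\log\sigma$, so annealing increases $x$, and $J(x)=\mathbb E_x[\mathcal R(\tau)]$.

The *noise energy* after $h$ actions is $S_h=\sum_{k<h}(a_k-\mu(s_k))^2$. In every MDP,

$$Y_h:=-\tfrac12\log S_h=x+Z_h,\qquad Z_h=-\log\chi_h,\qquad \chi_h^2=\sum_{k<h}\zeta_k^2 .$$

The density of $Z_h$ is $f_h(z)\propto\exp(-hz-e^{-2z}/2)$. With $\bar F_h(z)=\mathbb P(Z_h>z)$, define

$$g_h=-\frac{f_h'}{\bar F_h},\qquad K_h=\int\frac{f_h'(z)^2}{\bar F_h(z)}\,dz. \tag{1}$$

These are universal quantities. Lemma A.1 shows that $K_h=\Theta(h^{3/2})$. Numerically, $K_1\approx0.63$ and $K_2\approx2.65$.

### 2.2 Safe Learners

A learner starts from a given $x_0$ and plays episode $t=0,1,\dots$ with parameter $x_t$. It chooses $x_{t+1}$ from all past trajectories and its own randomness. Batch methods are included, since $x_t$ may be repeated.

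An *environment* is an MDP with the given $H,\gamma,R_{\max}$ on the state space $(\mathcal S\cup\{\dagger\})\times\{0,\dots,H\}\times[0,\infty)$. Here $\dagger$ is a spare state, and the last two coordinates record $h$ and $S_h$. The learner can compute these coordinates anyway. Including them allows the dynamics to respond to accumulated noise, as happens with wear or heating. An MDP on $\mathcal S$ is an environment that ignores them.

**Definition 2.1.** A learner is *$(c,\delta)$-safe* if, in every environment, with probability at least $1-\delta$,

$$J(x_{t+1})-J(x_t)\ge-c\qquad\text{for all }t.$$

This is the constraint of [1, Definition 2.1] with $C_t\equiv-c$, imposed over the whole run. Like the guarantees of [1, 2], it assumes no structure in the dynamics. Our lower bounds do not cover learners that are promised such structure.

For comparison, [1, Eq. (51)] bounds the improvement of a variance step of length $\Delta$ from below by

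$$\Delta\big(\hat\lambda-\epsilon_\delta/\sqrt N\big)-G\Delta^2/2.$$

Here $\hat\lambda$ is the estimated slope, $\epsilon_\delta/\sqrt N$ is its error bar from $N$ fresh episodes, and $G$ is a smoothness constant. If $\hat\lambda$ is below half the error bar, this certifies only $\Delta\le2c\sqrt N/\epsilon_\delta$. The progress per episode is then $O(c)$, whatever the value of $G$.

### 2.3 Regular MDPs

An MDP $M$ on $\mathcal S$ is *regular* if:

- $\mu$ and $\mathcal R$ are continuous, and $|\mathcal R|<R_{\max}$;
- $s_{h+1}=\mathcal T(s_h,a_h,\epsilon_h)$, with i.i.d. disturbances $\epsilon_h$ and $\mathcal T$ continuous in $(s,a)$.

Let $\mathbb E^\circ$ denote expectation under the deterministic controller $a_h=\mu(s_h)$. Its value functions and temporal-difference errors are

$$V_h(s)=\mathbb E^\circ\Big[\sum_{k=h}^{H-1}\gamma^k\mathcal R(s_k,a_k)\,\Big|\,s_h=s\Big],\qquad \xi_h=V_h(s_h)-\mathbb E[V_h(s_h)\mid s_{h-1},a_{h-1}],$$

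with $V_H=0$. Both are bounded, and continuous by dominated convergence. Set

$$\nu_h=\mathbb E^\circ[\xi_h^2],\qquad \Lambda=\sum_{h=1}^{H-1}K_h\nu_h. \tag{2}$$

## 3 The Optimal Annealing Rate

In this section, we state the main result. We write $\ell=\log(1/\delta)$. All asymptotic notation refers to $\delta\to0$ and $c\ell\to0$ with $M$ fixed.

**Definition 3.1.** The *optimal annealing rate* $v^*(M,c,\delta)$ is the supremum of the $v$ for which some $(c,\delta)$-safe learner satisfies $\liminf_t x_t/t\ge v$ on $M$ with probability at least $1/2$.

Rate $v$ means that $\sigma_t\le e^{-vt+o(t)}$. The learner may be designed with $M$ in mind, but it must remain safe in every other environment.

**Theorem 3.2.** *Let $M$ be regular. If $\Lambda>0$, then*

$$v^*(M,c,\delta)=(1+o(1))\,\bar v,\qquad \bar v:=\left(\frac{c^2}{2\Lambda\ell}\right)^{1/3}. \tag{3}$$

*If $\Lambda=0$, then $v^*(M,c,\delta)=\Theta(\sqrt{c/\ell})$, with constants depending on $M$.*

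The formula has a simple heuristic reading. A learner moving at speed $v$ has about $1/v$ relevant episodes behind it, and these determine the slope of $J$ with variance $\Lambda v$. A step of length $v$ then risks a loss of $v\sqrt{2\Lambda v\ell}$. Equating this loss with $c$ gives (3).

Random initial states do not contribute to $\Lambda$, so deterministic dynamics give $\Lambda=0$. Noise arriving at step $h$ has weight of order $h^{3/2}$. This yields the worst-case dependence on the effective horizon $H_\gamma=\min\{H,1/(1-\gamma)\}$.

**Corollary 3.3.** *Let $\gamma\ge1/2$ and $H_\gamma\ge4$. Up to absolute constants, and for $\delta$ and $c\ell$ small enough, the rate*

$$H_\gamma^{-7/6}\,(c/R_{\max})^{2/3}\,\ell^{-1/3}$$

*is attained without a critic on every regular MDP, and cannot be exceeded on some regular MDP. On the latter MDP, the limit persists if the learner may also update a state-independent mean, with environments recording $\sum_{k<h}a_k$ and $\sum_{k<h}a_k^2$.*

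## 4 Limits of Safe Annealing

In this section, we show that no safe learner is faster than (3).

**Theorem 4.1.** *Let $M$ be regular with $\Lambda>0$, and fix $\eta>0$ and $L>0$. For $\delta$ and $c\ell$ small enough, every $(c,\delta)$-safe learner satisfies the following on $M$.*

1. *With probability at least $1-\eta$, $\liminf_t x_t/t\le(1+\eta)\bar v$.*
2. *If the transitions and rewards of $M$ do not depend on the action, the expected number of episodes before $x_t\ge x_0+L$ is at least $(1-\eta)L/\bar v$.*

Part 2 shows that the obstacle is present over finite distances too. Merely halving $\sigma$ takes order $c^{-2/3}$ episodes, even in a task where every update is harmless.

The proof tilts the transitions of $M$ by $1-\lambda g_h(Y_h-b)\xi_h$. This hides a gentle downward slope at $x=b$. To cross it, the learner must either take short steps or collect enough evidence to rule the slope out. Both cost episodes, and the cheapest combination gives (3). The argument allows arbitrary jumps and backward moves.

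Without transition noise, a rare failure can still be hidden.

**Theorem 4.2.** *For every regular $M$ there is a constant $C$ such that, for $\delta$ and $c\ell$ small enough, every $(c,\delta)$-safe learner has $\liminf_t x_t/t\le C\sqrt{c/\ell}$ on $M$ with probability at least $3/4$.*

## 5 Annealing with Trajectory Reuse

In this section, we construct a learner that attains these limits. It moves along the grid $x_0+kv$ and stores the first episode played at each grid point. Set

$$m=\lceil v^{-2}\rceil,\qquad \ell'=\log(2/\delta),\qquad \lambda=2\ell'v^2/c .$$

A *critic* is any family of bounded measurable functions $\hat V_0,\dots,\hat V_{H-1}$, with $\hat V_H=0$. Its residuals are

$$d_h=\gamma^{h-1}\mathcal R(s_{h-1},a_{h-1})+\hat V_h(s_h)-\hat V_{h-1}(s_{h-1}),\qquad h=1,\dots,H.$$

Let $b$ be the current grid point. From the episode stored at $b-iv$, for $0\le i<m$, compute

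$$W_i(u)=\sum_{h=1}^H d_h\,\frac{-f_h'(Y_h-b-u)}{Q_h(Y_h-b)},\qquad Q_h(z)=v\sum_{j<m}f_h(z+jv). \tag{4}$$

Then $v\sum_iW_i(u)$ is a balance-heuristic estimate of $J'(b+u)$. As a fallback, a fresh episode at $b$ gives the estimate

$$\widetilde W(u)=\mathcal R(\tau)\,\frac{-f_H'(Y_H-b-u)}{f_H(Y_H-b)} .$$

The constants $C_1,C_2$ below come from Lemma A.4. They depend only on $H$, $R_{\max}$ and the bound on the critic.

**Algorithm 1** (Safe annealing)

1. **Input:** $c,\delta$; step $v$ and width $w$ with $0<v\le w\le1/4$; a critic; warm-up length $k_0\ge m$.
2. Walk to $x_0+k_0v$, stopping at every grid point, with updates no longer than $c/(HR_{\max}\sqrt{2H})$.
3. **Repeat**, with $b$ the current grid point:
   - *Test.* If $\prod_{i<m}(1+\lambda W_i(u))\ge\delta/2$ for all $u\in[0,2w]$, skip the fallback.
   - *Fallback.* Start a counter at $0$. Play batches of $N=\lceil C_2v^2/c^2\rceil$ fresh episodes at $b$. Add $1$ if the batch average of $\widetilde W(u)$ is at least $-c/(2v)$ for all $u\in[0,2w]$, and subtract $1$ otherwise. Stop when the counter reaches $\lceil\log_3(2/\delta)\rceil$.
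   - *Advance.* Make a block of $\lceil w/v\rceil$ updates of length $v$, playing one episode after each.

**Theorem 5.1.** *If $\lambda C_1\le1/2$, Algorithm 1 is $(c,\delta)$-safe, for any critic and any warm-up length.*

No union bound over time is needed. The grid is deterministic, so a violation requires entering the first dangerous block.

**Theorem 5.2.** *Let $M$ be regular and $\eta\in(0,1)$. Consider either*

- *the critic $\hat V=V$, with $\hat\Lambda=\Lambda>0$; or*
- *the critic $\hat V=0$, with $\hat\Lambda=R_{\max}^2\big(\sum_{h=1}^H\gamma^{h-1}\sqrt{K_h}\big)^2$.*

*Set $v=(1-\eta)\big(c^2/(2\hat\Lambda\ell)\big)^{1/3}$. There is a width $w$ such that, for $\delta$ and $c\ell$ small enough and $k_0$ large enough, Algorithm 1 is $(c,\delta)$-safe and has $\liminf_t x_t/t\ge(1-\eta)v$ almost surely on $M$.*

*If $\Lambda=0$, the same holds with $\hat V=V$, $w=1/4$ and $v=\sqrt{c/(4C_1\ell')}$.*

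The warm-up only has to reach the region where $J'\ge-c/(4v)$ from then on. If reducing the noise never hurts in $M$, then $k_0=m$ suffices.

## 6 Conclusions

We have determined the asymptotically optimal rate at which a Gaussian policy with fixed mean can be annealed under bounded worsening. The guarantees of [1] can be improved from order $c$ to order $c^{2/3}$. When $\Lambda>0$, no smoothness estimate or gradient estimator can take a safe learner further. We have not determined the constant when $\Lambda=0$, and our treatment of joint mean and variance updates is limited to Corollary 3.3. Learning the critic during the run, while retaining the exact constant, is also left open.

## References

[1] M. Papini, A. Battistello, M. Restelli. Safe exploration in Gaussian policy gradient. Manuscript. See also: Balancing learning speed and stability in policy gradient via adaptive exploration. *AISTATS*, 2020.

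[2] M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

[3] R. Yuan, R. M. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

[4] L. Shani, Y. Efroni, S. Mannor. Exploration conscious reinforcement learning revisited. *ICML*, 2019.

[5] A. Montenegro, M. Mussi, M. Papini, A. M. Metelli. Convergence analysis of policy gradient methods with dynamic stochasticity. *ICML*, 2025.

[6] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[7] P. S. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

[8] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

[9] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

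[10] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[11] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[13] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

[14] E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

[15] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

[16] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, L. Lei. Learn then test. arXiv:2110.01052, 2021.

[17] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

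## A Proofs

The letter $C$ denotes constants that may depend on $M$ and the critic, but not on $c,\delta,\eta,v,w$. We use the following inequality twice. For $0<\eta<1$,

$$\log(1+y)\ge y-(1+\eta/4)\,y^2/2\qquad\text{if }|y|\le\eta/8. \tag{5}$$

### A.1 Auxiliary Results

**Lemma A.1.** *The function $g_h$ is bounded and continuous, and decays superexponentially at $-\infty$. Also $K_h=\Theta(h^{3/2})$. Let $\psi_h(u)=\mathbb E\,g_h(u+Z_h)$. For every $\eta\in(0,1)$ and all small enough $w>0$,*

$$\psi_h(u')-\psi_h(u)\ge(1-\eta)K_h\min\{u'-u,w\}\quad\text{whenever }u<u',\ u\le w,\ u'\ge0. \tag{6}$$

*Proof.* Drop the index $h$. Put $r=e^{-z}$, $p=-f'/f=h-r^2$, and $q=f/\bar F$, so that $g=pq$. Since $q(z)=\mathbb E[p(Z)\mid Z>z]$ and $p$ is increasing, we have $\max\{p,0\}<q<h$. Also $q'=q(q-p)>0$. For large $r$ we have $q\le2f$. The first claim follows.

Next, $K=\mathbb E[p^2q]$, while $\mathbb Ep=0$, $\mathbb Ep^2=2h$ and $\mathbb Ep^4=12h(h+4)$. Hardy's inequality for tail averages gives $\|q\|_2\le2\|p\|_2$. Hence $K\le2\|p\|_4^2\|p\|_2=O(h^{3/2})$. Conversely, by Jensen's and Hölder's inequalities,

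$$K\ge\mathbb E p_+^3\ge(\mathbb E|p|/2)^3,\qquad \mathbb E|p|\ge\frac{(\mathbb Ep^2)^{3/2}}{(\mathbb Ep^4)^{1/2}}=\Omega(\sqrt h).$$

For (6), note that $g'=q\,[2r^2+p(q-p)]$ is bounded, and positive where $p\ge0$. Where $t:=r^2-h>0$, the bracket equals $t\,[2+2h/t-(q-p)]$. Moreover,

$$q-p=r^2-\mathbb E[\chi^2\mid\chi<r]=r^2(1-\mathbb EU_r^2),$$

where $U_r$ has density proportional to $y^{h-1}e^{-r^2y^2/2}$ on $(0,1)$. The mean $\mathbb EU_r^2$ decreases with $r$, so $q-p$ increases with $r$. Thus $g'$ changes sign at most once as $z$ increases, from negative to positive. It does change sign, at some $z_*$, because $g(-\infty)=0$ and $g<0$ for large $r$.

We now use the variation-diminishing argument [17]. We have $\psi'(u)=\int g'(z)f(z-u)\,dz$. For $u_2>u_1$, the ratio $\varrho(z)=f(z-u_2)/f(z-u_1)$ is increasing, because $f$ is log-concave. Hence $\psi'(u_2)\ge\varrho(z_*)\psi'(u_1)$. So $\psi$ is first nonincreasing and then nondecreasing. Furthermore,

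$$\psi(-\infty)=0,\qquad \psi(0)=\operatorname{Cov}(p(Z),q(Z))>0,\qquad \psi'(0)=-\int gf'=K.$$

Take $w$ so small that $\psi(-w)>0$ and $\psi'\ge(1-\eta)K$ on $[-w,2w]$. Then $\psi\le\psi(-w)$ on $(-\infty,-w]$, and $\psi$ is nondecreasing on $[-w,\infty)$. Clipping $u$ and $u'$ to $[-w,2w]$ therefore cannot increase the left side of (6). The clipped interval has length at least $\min\{u'-u,w\}$. ∎

**Lemma A.2.** *In any environment, let $\Phi$ be a bounded function of $(s_0,a_0,\dots,a_{h-1},s_h)$. There is a bounded function $\varphi$, independent of $x$, with $\mathbb E_x[\Phi\mid Y_h]=\varphi(Y_h)$ for all $x$. Moreover,*

$$\frac{d}{dx}\mathbb E_x\Phi=\mathbb E_x[\Phi\,(h-\chi_h^2)],\qquad \Big|\frac{d}{dx}\mathbb E_x\Phi\Big|\le\|\Phi\|_\infty\sqrt{2h}.$$

*Proof.* The likelihood ratio of the partial trajectory under $x$ relative to $0$ is $\exp(hx-(e^{2x}-1)S_h/2)$, which is a function of $Y_h$. This gives the first claim. Differentiating gives the formula, and Cauchy–Schwarz gives the bound. ∎

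**Lemma A.3.** *Let $M$ be regular, $\Phi$ a bounded continuous function of the trajectory, and $k$ bounded and measurable. As $x\to\infty$, the difference*

$$\mathbb E_x[\Phi\,k(Y_h-b)]-\mathbb E^\circ[\Phi]\;\mathbb E\,k(x-b+Z_h)$$

*and its derivative in $x$ tend to zero, uniformly in $b$. In particular, $J(x)$ converges and $J'(x)\to0$.*

*Proof.* Generate all trajectories $\tau_x$ from the same $s_0$, $(\epsilon_h)$ and $(\zeta_h)$. By continuity, $\tau_x$ converges almost surely to the trajectory $\tau^\circ$ of the deterministic controller. This trajectory is independent of $(\zeta_h)$. The difference equals

$$\mathbb E\big[(\Phi(\tau_x)-\Phi(\tau^\circ))\,k(x-b+Z_h)\big].$$

By Lemma A.2, its derivative is the same expectation with an extra factor $H-\chi_H^2$. Both are at most $\sqrt{2H}\,\|k\|_\infty\|\Phi(\tau_x)-\Phi(\tau^\circ)\|_2$ in absolute value, which tends to zero. ∎

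### A.2 Proof of Theorem 4.1

It suffices to prove the claims with $O(\eta)$ in place of $\eta$. Assume that $1/\eta$ is an integer, at least $10$.

**Choice of constants.** For $w\le1$, define

$$\Gamma_h(y)=\int_{-\infty}^{y+w}\sup_{|z'-z|\le w}g_h(z')^2\,dz\ \le\ C(1+|y|).$$

As $w\to0$, dominated convergence gives $\mathbb E\,\Gamma_h(Z_h)\to\int g_h^2\bar F_h=K_h$. Fix $w$, with $L/w$ an integer, so that (6) holds for all $h\le H$ and

$$\sum_h\nu_h\,\mathbb E\,\Gamma_h(Z_h)\le(1+\eta)\Lambda. \tag{7}$$

Window $j\ge0$ is the interval $[b_j,b_j+w)$, where $b_j=x_0+jw$. Let $T_j$ be the first $t$ with $x_t\ge b_j+w$. We use the amplitudes

$$\lambda_\alpha=\frac{\alpha c}{\Lambda\bar v}=\alpha\Big(\frac{2c\ell}{\Lambda^2}\Big)^{1/3},\qquad \alpha\in\{\eta,2\eta,\dots,2\}.$$

Both $\lambda_\alpha$ and $\bar v$ are $o(1)$. In particular, we may assume $\bar v\le\eta^2w$.

**Step 1: hidden slopes.** Fix $j$ and $\alpha$, and write $b=b_j$ and $\lambda=\lambda_\alpha$. Put $A_h=g_h(Y_h-b)\xi_h$. Define $M'$ by multiplying the transition kernel of $M$ into $s_h$ by $1-\lambda A_h$, for $1\le h<H$.

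The variable $A_h$ is bounded and has conditional mean zero given the history up to $a_{h-1}$. It depends only on $h,S_{h-1},s_{h-1},a_{h-1},s_h$. Hence $M'$ is an environment for small $\lambda$. Its performance is

$$J_{M'}(x)=\mathbb E_x\Big[\mathcal R(\tau)\prod_h(1-\lambda A_h)\Big].$$

Expand the product. By Lemma A.2, the terms of order two and higher, together with their derivatives, are bounded by $C\lambda^2$. To the linear terms, apply Lemma A.3 with $\Phi=\mathcal R(\tau)\xi_h$. Under the deterministic controller, $\mathcal R(\tau)=V_0(s_0)+\sum_h\xi_h$ is a martingale decomposition, so $\mathbb E^\circ\Phi=\nu_h$. We obtain

$$J_{M'}(x)=J(x)-\lambda\sum_h\nu_h\psi_h(x-b)+\lambda E(x),\qquad |E(x)|,|E'(x)|\le\varepsilon(x)+C\lambda,$$

where $\varepsilon(x)\to0$ as $x\to\infty$, uniformly in $j$ and $\alpha$.

For small $\lambda$, choose $X$ such that on $[X,\infty)$ we have $|E|,|E'|\le\eta\Lambda w/2$ and $J$ oscillates by at most $\eta c$. In the setting of part 2, we can take $X=-\infty$.

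Let $X\le x<x'$, with $x<b+w$ and $x'\ge b$. Then $|E(x')-E(x)|\le\eta\Lambda\min\{x'-x,w\}$. By (6),

$$J_{M'}(x')-J_{M'}(x)\le\eta c-(1-2\eta)\lambda\Lambda\min\{x'-x,w\}.$$

The right side is below $-c$ when

$$x'-x>\Delta_\alpha:=\frac{(1+\eta)\bar v}{(1-2\eta)\alpha},$$

since $\Delta_\alpha<w$. Call the update from $x_t$ to $x_{t+1}$ *long* for $(j,\alpha)$ if $t<T_j$, $x_t\ge X$, $x_{t+1}\ge b_j$, and $x_{t+1}-x_t>\Delta_\alpha$. Every long update violates the constraint in $M'$.

**Step 2: long updates require evidence.** Write $A_{t,h}$ for the value of $A_h$ in episode $t$, and put

$$I_j=\sum_{t<T_j}\sum_hA_{t,h}^2 .$$

This does not depend on $\alpha$. Let $B$ be the event that $T_j<\infty$, a long update occurs, and $\lambda^2I_j\le2(1-\eta)\ell$. It is determined by the first $T_j$ episodes and the learner's randomness. Safety gives $\mathbb P_{M'}(B)\le\delta$.

Under $M$, the variables $\lambda A_{t,h}$, in chronological order, are martingale differences bounded by $\eta/8$. Stop their sum when the sum of their squares first exceeds $2\ell$. The stopped martingale has second moment at most $2\ell+1$. By the maximal inequality, it stays below $\eta\ell/4$ except with probability $16(2\ell+1)/(\eta\ell)^2$.

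On $B$, outside this exceptional event, (5) bounds the log-likelihood ratio of $M'$ to $M$ over the first $T_j$ episodes from below by

$$-\eta\ell/4-(1+\eta/4)(1-\eta)\ell\ \ge\ -(1-\eta/2)\ell.$$

Consequently, for small $\delta$,

$$\mathbb P_M(B)\le\delta^{\eta/2}+\frac{16(2\ell+1)}{(\eta\ell)^2}\le\frac{\eta^3}{2}.$$

Call window $j$ *bad* if $B$ occurs for some $\alpha$. Each window is bad with probability at most $\eta^2$.

**Step 3: the cost of a window.** Suppose that window $j$ is not bad and $T_j<\infty$. Suppose also that every update ending at or above $b_j$ starts at or above $X$. Let $n_j$ be the number of episodes played inside the window before $T_j$, and normalize

$$\hat n_j=n_j\bar v/w,\qquad \hat I_j=I_j\bar v/\Lambda .$$

Fix $\alpha$. If no long update occurs, the running maximum of $x_t$ crosses the window in increments of at most $\Delta_\alpha$. Then $n_j\ge w/\Delta_\alpha-1$, and so $\hat n_j\ge(1-4\eta)\alpha$. If a long update occurs, then $\lambda_\alpha^2I_j>2(1-\eta)\ell$, which says that $\hat I_j>(1-\eta)/\alpha^2$. Thus, for every $\alpha$,

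$$\hat n_j\ge(1-4\eta)\alpha\qquad\text{or}\qquad\hat I_j\ge(1-4\eta)\alpha^{-2}.$$

Take the smallest $\alpha$ for which the first inequality fails. Then $\hat n_j\ge(1-4\eta)(\alpha-\eta)$. Since $2\alpha+\alpha^{-2}\ge3$,

$$2\hat n_j+\hat I_j\ge(1-4\eta)(3-2\eta). \tag{8}$$

If the first inequality never fails, (8) follows from the case $\alpha=2$.

**Step 4: the supply of evidence.** Episode $t$ contributes to $I_j$ only if $x_t<b_j+w$. For these $j$, the arguments $Y_{t,h}-b_j$ are spaced $w$ apart and lie below $Z_{t,h}+w$. Comparing the sum with an integral, the total contribution of episode $t$ to $w\sum_jI_j$ is at most

$$U_t:=\sum_h\xi_{t,h}^2\,\Gamma_h(Z_{t,h}).$$

The windows are disjoint, so with $T=T_{n-1}$,

$$\sum_{j<n}(2\hat n_j+\hat I_j)\le\frac{\bar v}{w}\Big(2T+\frac1\Lambda\sum_{t<T}U_t\Big). \tag{9}$$

*Part 2.* Take $n=L/w$, and assume $\mathbb ET<\infty$, since otherwise there is nothing to prove. The $U_t$ are i.i.d., with mean at most $(1+\eta)\Lambda$ by (7). Take expectations in (9), using (8) and Wald's identity:

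$$n(1-\eta^2)(1-4\eta)(3-2\eta)\le\frac{\bar v}{w}(3+\eta)\,\mathbb ET .$$

Hence $\mathbb ET\ge(1-O(\eta))L/\bar v$.

*Part 1.* If $x_t\not\to\infty$, then $\liminf_t x_t/t\le0$. So consider the event $x_t\to\infty$. On it, every $T_j$ is finite, and the condition involving $X$ in Step 3 holds for all but finitely many windows.

By the coupling in Lemma A.3, the conditional mean of $U_t$ converges to the left side of (7). Its conditional variance is bounded. The martingale strong law therefore gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}U_t\le(1+\eta)\Lambda\quad\text{almost surely on this event.}$$

Let $\beta_n$ be the fraction of bad windows among the first $n$. Fatou's lemma gives $\mathbb E\liminf_n\beta_n\le\eta^2$. So, with probability at least $1-\eta$, we have $\beta_n<\eta$ for infinitely many $n$. Along these $n$, (8) and (9) yield

$$T_{n-1}\ge(1-O(\eta))\,nw/\bar v$$

for large $n$. At time $T_{n-1}-1$, the learner is still below $x_0+nw$. Hence $\liminf_t x_t/t\le(1+O(\eta))\bar v$. ∎

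### A.3 Proof of Theorem 4.2

Use the windows above with $w=1$, and put $\lambda=\sqrt{c\ell}$. For window $j$, define $M'$ as follows. If $Y_1\ge b_j$, then with probability $\lambda$ the first transition leads to $\dagger$. This state is absorbing and has reward $-R_{\max}$. Then

$$J_{M'}(x)=J(x)-\lambda\,\mathbb E_x[\Phi\,\mathbf 1\{Y_1\ge b_j\}],\qquad \Phi=\sum_{h=1}^{H-1}\gamma^h\big(\mathcal R(s_h,a_h)+R_{\max}\big),$$

and $\mathbb E^\circ\Phi>0$.

The function $u\mapsto\mathbb P(u+Z_1\ge0)$ is increasing, and its derivative is bounded away from zero on $[-1,2]$. By Lemma A.3, as in Step 1, there are $\kappa>0$ depending only on $M$, and a finite $X$, such that

$$J_{M'}(x')-J_{M'}(x)\le c-\kappa\lambda\min\{x'-x,1\}$$

whenever $X\le x<x'$, $x<b_j+1$ and $x'\ge b_j$. Define long updates as before, with threshold $\Delta=2c/(\kappa\lambda)=o(1)$. They violate the constraint in $M'$.

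Let $I_j$ now count the episodes before $T_j$ with $Y_1\ge b_j$. On histories generated by $M$, the likelihood ratio of $M'$ is $(1-\lambda)^{I_j}\ge e^{-2\lambda I_j}$. Call window $j$ bad if $T_j<\infty$, a long update occurs, and $I_j\le\ell/(4\lambda)$. This has probability at most $\delta e^{\ell/2}=\sqrt\delta$.

On the event $x_t\to\infty$, all but finitely many windows that are not bad satisfy

$$n_j+I_j\ge\min\{1/\Delta-1,\ \ell/(4\lambda)\}\ge\sqrt{\ell/c}\,/C .$$

Episode $t$ contributes at most $3+|Z_{t,1}|$ to $\sum_j(n_j+I_j)$. The averages of these i.i.d. variables converge to a constant. By Fatou's lemma, with probability at least $1-2\sqrt\delta$, fewer than half of the first $n$ windows are bad for infinitely many $n$. Along these $n$, eventually $T_{n-1}\ge n\sqrt{\ell/c}\,/C$. The claim follows as before. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

Generate in advance the stored episode of every grid point and all fallback batches, independently. This does not change the law of the algorithm. A dot denotes differentiation in $u$. For continuously differentiable $\phi$,

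$$\sup_{[0,1]}\phi^2\le\int_0^1(2\phi^2+\dot\phi^2). \tag{10}$$

**Lemma A.4.** *There are constants $C_1,C_2$, depending only on $H$, $R_{\max}$ and the bound on the critic, such that the following hold in every environment, for $v\le1/4$ and $u\in[0,1]$.*

1. *$v\sum_i\mathbb EW_i(u)=J'(b+u)$.*
2. *$|W_i(u)|\le C_1$ and $v\sum_i\mathbb E[W_i(u)^2+\dot W_i(u)^2]\le C_1$.*
3. *With probability at least $3/4$, the average of $\widetilde W(u)$ over a fallback batch is within $c/(4v)$ of $J'(b+u)$ for all $u\in[0,1]$.*

*Moreover, $\int f_h'^2/Q_h\to K_h$ as $v\to0$.*

*Proof.* In stored episode $i$, the variable $Y_h-b$ has density $f_h(z+iv)$. These densities sum to $Q_h/v$. Let $\varphi_h$ be the function given by Lemma A.2 for $d_h$. Then

$$v\sum_i\mathbb EW_i(u)=-\sum_h\int\varphi_h(y)f_h'(y-b-u)\,dy=\frac{d}{du}\sum_h\mathbb E_{b+u}\,d_h .$$

Since $\sum_hd_h=\mathcal R(\tau)-\hat V_0(s_0)$, this proves part 1. Likewise, $\mathbb E\widetilde W(u)=J'(b+u)$.

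Put $r=e^{-z}$. Direct differentiation gives

$$|f_h'(z-u)|+|f_h''(z-u)|\le C(1+r^4)f_h(z).$$

Keeping only the terms of $Q_h$ with $jv\in[1/2,1]$ gives

$$Q_h(z)\ge\tfrac14\min_{y\in[1/2,1]}f_h(z+y)\ge f_h(z)\,e^{r^2/4}/C .$$

So the weights in (4) and their derivatives are bounded. Their squares, integrated against $Q_h$, are bounded as well. This proves part 2. Since $Q_h\to\bar F_h$ pointwise as $v\to0$, the same bounds give the final claim by dominated convergence.

Finally, $\widetilde W$ and its derivative are bounded by $C(1+\chi_H^4)$. By (10), the squared supremum error of a batch average has mean at most $C/N$. Markov's inequality gives part 3. ∎

**Proof of Theorem 5.1.** The warm-up is safe, because $|J'|\le HR_{\max}\sqrt{2H}$ by Lemma A.2. Each later block covers an interval of length at most $2w$. Call the block *dangerous* if $J'<-c/v$ somewhere in that interval. Only updates in dangerous blocks can violate the constraint.

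The first dangerous block, if there is one, is determined by the environment. Let it start at $b$, and fix $u$ in it with $J'(b+u)<-c/v$. The factors $1+\lambda W_i(u)$ are positive and independent. By Lemma A.4,

$$\mathbb E\prod_i(1+\lambda W_i(u))\le e^{\lambda J'(b+u)/v}\le e^{-\lambda c/v^2}=(\delta/2)^2 .$$

By Markov's inequality, the test passes with probability at most $\delta/2$.

In the fallback, each batch raises the counter with probability at most $1/4$. The counter therefore ever reaches its target with probability at most $3^{-\log_3(2/\delta)}=\delta/2$. The learner enters the first dangerous block with probability at most $\delta$. ∎

**Proof of Theorem 5.2.** First let $\hat\Lambda>0$. Both $v$ and $\lambda=O((c\ell)^{1/3})$ are $o(1)$, so Theorem 5.1 applies.

*The limit model.* Hold all parameters fixed and let $b\to\infty$. By the coupling in Lemma A.3, the residuals and the variables $Z_h$ of the $m$ stored episodes converge in law. In the limit, the residuals are those of the deterministic controller and are independent of the $Z_h$.

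The minimum over $u$ of the test product is continuous in these variables. Hence the limit superior of the probability that the test fails is at most $P_0$, the probability in the limit model that this minimum is at most $\delta/2$. We show that $P_0=o(1)$.

In the limit model, $\sum_iW_i(u)$ and $\sum_i\dot W_i(u)$ have mean zero, because $\int f_h'=\int f_h''=0$. The bounds in part 2 of Lemma A.4 still hold. By independence and (10),

$$\mathbb E\sup_{u\in[0,1]}\Big(\sum_iW_i(u)\Big)^2\le C/v .$$

Therefore

$$\mathbb P\Big(\lambda\sup_{u\in[0,1]}\Big|\sum_iW_i(u)\Big|\ge\eta\ell'\Big)\le\frac{Cv^3}{\eta^2c^2}\le\frac{C}{\eta^2\ell}. \tag{11}$$

If $\hat V=V$, the limiting residuals are the orthogonal martingale differences $\xi_h$. Then

$$v\sum_i\mathbb EW_i(0)^2=\sum_h\nu_h\int f_h'^2/Q_h=\Lambda+o(1).$$

If $\hat V=0$, Minkowski's inequality bounds the left side by $\hat\Lambda+o(1)$.

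Let $\bar W_i=\sup_{u\in[0,2w]}|W_i(u)|$. We have $\bar W_i^2\le W_i(0)^2+\int_0^{2w}(W_i^2+\dot W_i^2)$, so

$$v\sum_i\mathbb E\bar W_i^2\le\hat\Lambda+o(1)+2C_1w .$$

Fix $w\le1/4$ with $2C_1w\le\eta\hat\Lambda/8$. The $\bar W_i$ are independent and bounded by $C_1$, so $v\sum_i\bar W_i^2$ has variance $O(v)$. By Chebyshev's inequality,

$$v\sum_i\bar W_i^2\le(1+\eta/2)\hat\Lambda\quad\text{with probability }1-o(1). \tag{12}$$

For small $\delta$, our choice of $v$ gives

$$\frac{\lambda^2\hat\Lambda}{2v}=(1-\eta)^3\frac{\ell'^2}{\ell}\le(1-\eta)^2\ell'.$$

Suppose that (12) holds and the event in (11) does not. Then (5) yields, for all $u\in[0,2w]$,

$$\sum_i\log(1+\lambda W_i(u))>-\eta\ell'-(1+\eta/4)(1+\eta/2)(1-\eta)^2\ell'\ge-\ell'.$$

Thus $P_0=o(1)$.

*The cost of fallbacks.* By Lemma A.3, we can choose $k_0$ so that $J'\ge-c/(4v)$ beyond the warm-up. Each fallback batch then raises the counter with probability at least $3/4$. The length of a fallback has uniformly bounded variance, and its mean is at most

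$$2N\lceil\log_3(2/\delta)\rceil\le C\ell\,(1+v^2/c^2)\le C/v .$$

The last step uses $\ell v^3\le c^2/(2\hat\Lambda)$ and $\ell v=o(1)$.

A fallback is independent of the test that triggers it. The extra episodes of blocks at least $m$ apart are independent. By the strong law, applied along residue classes modulo $m$, the long-run average number of extra episodes per block is at most $CP_0/v$. Each block advances by $v\lceil w/v\rceil$ in $\lceil w/v\rceil$ regular episodes. Hence, almost surely,

$$\liminf_t\frac{x_t}{t}\ge\frac{v}{1+CP_0/w}\ge(1-\eta)v .$$

*The case $\Lambda=0$.* The stated $v$ gives $\lambda C_1=1/2$, so the algorithm is safe. All limiting residuals vanish, so $P_0=0$. The mean and variance of the fallback length are bounded uniformly over blocks. The same strong law shows that the average number of extra episodes tends to zero, and the rate is $v$. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

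Theorem 3.2 follows from Theorems 4.1, 4.2 and 5.2, since $\eta$ is arbitrary. ∎

For Corollary 3.3, Lemma A.1 and $\sum_{h\le H}\gamma^{h-1}h^{3/4}\le H_\gamma^{7/4}$ show that the zero critic has $\hat\Lambda=O(R_{\max}^2H_\gamma^{7/2})$. Theorem 5.2 then gives the attainable rate.

For the converse, let $k=\lfloor H_\gamma/2\rfloor\ge2$. Consider an MDP whose state consists of a clock and a sign. The reward is zero before step $k$. On entering step $k$, a fair coin fixes all remaining rewards at $+R_{\max}/2$ or $-R_{\max}/2$. This MDP is regular, and $J\equiv0$. Since $\gamma^{2k}\ge1/4$,

$$\nu_k=\Big(\frac{R_{\max}}2\sum_{h=k}^{H-1}\gamma^h\Big)^2\ge\frac{R_{\max}^2k^2}{64}.$$

Hence $\Lambda=K_k\nu_k=\Omega(R_{\max}^2H_\gamma^{7/2})$, and Theorem 4.1 applies.

Suppose finally that the learner also chooses a state-independent mean. In the proof of Theorem 4.1, replace $g_k$ by $g_{k-1}$, and replace $Y_k$ by

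$$-\tfrac12\log\sum_{i<k}(a_i-\bar a)^2,$$

where $\bar a$ is the average of the first $k$ actions. Whatever the chosen mean, this statistic is distributed as $x+Z_{k-1}$ and is independent of the coin. The tilted performance is therefore exactly $-\lambda\nu_k\psi_{k-1}(x-b)$. Steps 1–4 apply with $\Lambda=K_{k-1}\nu_k$, which has the same order. ∎
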